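\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\title{A necessary and sufficient condition for the asymptotic stability of Albert and Chib's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin and Hobert gave conditions under which the geometric convergence rate of Albert and Chib's sampler for Bayesian probit regression stays away from~1 when either the sample size, $n$, or the number of covariates, $p$, grows. We determine exactly when this happens, for arbitrary sequences of designs, responses, and normal or flat priors, with no relation between $n$ and $p$. The rate stays away from~1 if and only if the fraction of missing information, evaluated at the posterior mean alone, stays away from~1. This follows from upper and lower bounds on the spectral gap that involve only universal constants. The main tool is a covariance inequality for log-concave distributions in which each term of the potential need only be curved on its own event of fixed probability. Its proof uses the recent solution of the Kannan--Lov\'asz--Simonovits conjecture. For a class of designs that covers both regimes of Qin and Hobert, as well as proportional growth, the criterion reduces to an explicit measure of how far the data are from being separable.
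\end{abstract}

\noindent\emph{Key words and phrases.} Convergence complexity, Data augmentation, Fraction of missing information, Geometric ergodicity, Log-concavity, Poincar\'e inequality.

\section{Introduction}
\label{sec:intro}

A Markov chain Monte Carlo algorithm that performs well on one data set may perform badly on a larger one. Convergence complexity analysis \cite{RS} studies this phenomenon by following the convergence rate along a sequence of data sets. Even for the most thoroughly studied samplers, the available results are mostly sufficient conditions for good behavior, together with examples of bad behavior. Here we close the gap between the two for the probit sampler of Albert and Chib \cite{AC}.

Let $X$ be an $n\times p$ design matrix with rows $X_i^T$, and let $Y_1,\dots,Y_n$ be binary responses, modeled as independent $\mathrm{Bernoulli}(\Phi(X_i^TB))$ variables. The prior density of $B$ is proportional to $\exp\{-(\beta-v)^TQ(\beta-v)/2\}$. The matrix $Q$ is non-negative definite, so flat priors are included. With $a_i=(2Y_i-1)X_i$, the posterior $\Pi$ has density $\pi\propto e^{-U}$, where
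\begin{equation}\label{eq:U}
U(\beta)=\tfrac12(\beta-v)^TQ(\beta-v)-\sum_{i=1}^n\log\Phi(a_i^T\beta).
\end{equation}
We assume throughout that $\Pi$ is proper. Then $\Sigma=X^TX+Q$ is positive definite. From the state $\beta$, Albert and Chib's chain (the A\&C chain) moves as follows.

\medskip\hrule\medskip
\noindent One iteration of the algorithm:
\begin{enumerate}
\item Independently for each $i$, draw $Z_i$ from $\mathrm N(X_i^T\beta,1)$ conditioned on $(2Y_i-1)Z_i>0$.
\item Draw the new state from $\mathrm N_p\big(\Sigma^{-1}(X^TZ+Qv),\Sigma^{-1}\big)$.
\end{enumerate}
\hrule\medskip

Let $K$ be the transition function. The \emph{geometric convergence rate}, $\rho_*$, is the infimum of those $\rho\in[0,1]$ for which there is a finite function $M$ with
\begin{equation}\label{eq:ge}
\|K^m(\beta,\cdot)-\Pi\|_{\mathrm{TV}}\le M(\beta)\rho^m\qquad\text{for all }\beta\in\R^p,\ m\ge1.
\end{equation}
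We call a sequence of data sets and priors \emph{stable} if $\limsup\rho_*<1$ along it.

For a single data set, $\rho_*<1$ under both flat and proper normal priors \cite{RH,CK}. The main result of Qin and Hobert \cite{QH19} is stability in two regimes. In the first, $p$ is fixed and the data are iid. In the second, $n$ is fixed and $\lambda_{\max}(XQ^{-1}X^T)$ is bounded. The same authors later allowed $n$ and $p$ to grow together, given strong shrinkage or repeated rows in the design \cite{QH22}. Lee and Zhang \cite{LZ} and Ascolani and Zanella \cite{AZ} obtained mixing time bounds for all $n$ and $p$. The sharper of these is proportional to $2+\lambda_{\max}(XQ^{-1}X^T)$. It is essentially optimal for the worst responses, but it does not depend on $Y$, and it is infinite under a flat prior. Chak, Rico and Zanella \cite{CRZ} characterized strong log-concavity of the probit likelihood. They also bounded its condition number for Gaussian designs when $p/n$ is small enough. On the negative side, the intercept-only model with unanimous responses is unstable \cite{JSPD,AZ}. To our knowledge, no necessary and sufficient condition for stability has been published.

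We now describe our results. Let $\bar B$ be the posterior mean, and call $\mu_i=a_i^T\bar B$ the \emph{fitted margin} of observation $i$. Thus $\Phi(\mu_i)$ is the fitted probability of the response that actually occurred. Define
\begin{equation}\label{eq:kappa}
\Sigma_T=Q+\sum_{i:\,\mu_i\le T}X_iX_i^T,\qquad \kappa(T)=\lambda_{\min}(\Sigma^{-1}\Sigma_T)\in[0,1].
\end{equation}
The number $\kappa(T)$ is the share of the complete-data information that survives, in the worst direction, when the observations fitted with margin above $T$ are deleted. Theorem~\ref{thm:main} states that, for universal constants $c,C>0$ and every $T\ge2$,
\[
c\,e^{-CT^2}\kappa(T)\;\le\;1-\rho_*\;\le\;\kappa(T)+C\,\frac{(\log T)^2}{T^2}.
\]
The dependence on $T$ is optimal, apart from the value of $C$ on the left and the logarithm on the right. Consequently, \emph{a sequence is stable if and only if $\liminf\kappa(T)>0$ for some fixed $T$} (Theorem~\ref{thm:iff}).

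An equivalent condition is that
\[
\bar\lambda=\lambda_{\min}\big(\Sigma^{-1}\nabla^2U(\bar B)\big)
\]
be bounded away from~0. The number $1-\bar\lambda$ is the largest fraction of missing information at $\bar B$. Such fractions govern the local rate of the EM algorithm \cite{DLR}, and have long been used, through a normal approximation, to predict the rate of data augmentation \cite{SR}. Our result requires no normal approximation. It also explains the scope of the earlier conditions. The drift coefficient in \cite{QH19} and the condition number in \cite{CRZ} are controlled by bounding $\nabla^2U$ from below on the whole of $\R^p$, and the bound of \cite{AZ} uses $\nabla^2U\ge Q$. For stability, only the curvature at $\bar B$ matters.

The criterion involves the posterior mean. Theorem~\ref{thm:spread} removes this dependence for designs whose column space contains no nearly sparse vectors. There, stability is equivalent to a uniform version of non-separability. This recovers the first regime of \cite{QH19} without one of its three assumptions, and it yields the exact replacement for the shrinkage condition in the second.

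All of these results concern the rate $\rho_*$. We do not improve the entropy contraction bounds of \cite{AZ}, and our universal constants are too large for numerical use.

Section~\ref{sec:cov} contains the covariance inequality. Section~\ref{sec:chain} connects the chain to the posterior covariance and studies the fitted margins. Bounds for a single data set are proved in Section~\ref{sec:fixed}, and their asymptotic consequences in Section~\ref{sec:asymp}. Standard facts and two of the proofs are in the Appendix.

\section{Covariance Bounds from Term-by-Term Curvature}
\label{sec:cov}

Inequalities between symmetric matrices refer to the non-negative definite order, $\|\cdot\|$ is the Euclidean norm, $y_+=\max(y,0)$, and $y_-=(-y)_+$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

In this section, $B$ is a random vector in $\R^p$ with density proportional to $e^{-U}$, where $U$ is any twice continuously differentiable function with $\nabla^2U$ positive definite. Write $V=\cov(B)$. We use two known inequalities, both valid for locally Lipschitz $f$ with $\E f(B)^2<\infty$. The first is due to Brascamp and Lieb \cite{BL}:
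\begin{equation}\label{eq:BL}
\var f(B)\le\E\big[\nabla f^T(\nabla^2U)^{-1}\nabla f\big].
\end{equation}
The second was conjectured by Kannan, Lov\'asz and Simonovits. It was proved by Bizeul, Klartag and Lehec \cite[Theorem 1.1]{BKL}, who built on a criterion of Song and Zhang; see also \cite{BK}. We state it after the change of variables that makes $B$ isotropic.

\begin{theorem}[Bizeul, Klartag and Lehec]\label{thm:KLS}
There is a universal constant $C_0\ge1$ such that, in every dimension, each random vector $B$ with a log-concave density and covariance matrix $V$ satisfies
\[
\var f(B)\le C_0\,\E\big[\nabla f^TV\nabla f\big].
\]
\end{theorem}

Suppose that the curvature of $U$ is supplied by many terms, each of which is nearly flat on part of the space. Inequality~\eqref{eq:BL} can then be very poor, because it is dominated by the flat regions. The results of Milman \cite{Mil} allow one to discard a bad region, provided that a single convex set on which $U$ is well curved has probability bounded away from~0. In high dimensions there may be no such set, since at a typical point many of the terms are flat. Covariance comparisons for log-concave perturbations of product measures avoid this problem, but those of Barthe and Klartag \cite{BaK} require evenness.

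The next result needs neither a common good set nor symmetry. Each term must be curved with a fixed probability, and no union bound is taken.

\begin{proposition}\label{prop:cov}
Let $Q\ge0$. For $i$ in a finite set $I$, let $a_i\in\R^p$, $w_i\ge0$ and $q_i\in\R$. Suppose that
\[
\nabla^2U(\beta)\ \ge\ M_1(\beta):=Q+\sum_{i\in I}w_i\,1\{a_i^T\beta\le q_i\}\,a_ia_i^T\qquad\text{for all }\beta,
\]
and that $\PP(a_i^TB>q_i)\le1/(4C_0)$ for each $i\in I$. If $M=Q+\sum_{i\in I}w_ia_ia_i^T$ is positive definite, then $V\le4M^{-1}$.
\end{proposition}

\begin{proof}
Let $\sigma^2=\lambda_{\max}(M^{1/2}VM^{1/2})$. It is finite by log-concavity, and $V\le\sigma^2M^{-1}$. Choose $u$ with $u^TMu=1$ and $\var(u^TMB)=\sigma^2$. Split the linear function $u^TM\beta$ as $f_1(\beta)+f_2(\beta)$, where
\begin{align*}
f_1(\beta)&=u^TQ\beta+\sum_{i\in I}w_i(a_i^Tu)\min(a_i^T\beta,q_i),\\
f_2(\beta)&=\sum_{i\in I}w_i(a_i^Tu)(a_i^T\beta-q_i)_+.
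\end{align*}
Both functions are Lipschitz. Put $M_2(\beta)=M-M_1(\beta)$. Almost everywhere, $\nabla f_1=M_1u$ and $\nabla f_2=M_2u$. Moreover,
\[
0\le M_1\le M,\qquad 0\le M_2\le M,\qquad \E M_2(B)\le M/(4C_0).
\]

If $0\le A\le G$ and $G$ is invertible, then $AG^{-1}A\le A$, since the eigenvalues of $G^{-1/2}AG^{-1/2}$ lie in $[0,1]$. Using this with \eqref{eq:BL} gives
\[
\var f_1(B)\le\E\big[u^TM_1(\nabla^2U)^{-1}M_1u\big]\le\E[u^TM_1u]\le1.
\]
Using it with Theorem~\ref{thm:KLS} gives
\[
\var f_2(B)\le C_0\sigma^2\,\E\big[u^TM_2M^{-1}M_2u\big]\le C_0\sigma^2\,\E[u^TM_2u]\le\sigma^2/4.
\]
By the triangle inequality for standard deviations, $\sigma\le1+\sigma/2$. Hence $\sigma\le2$.
\end{proof}

\section{Albert and Chib's Markov Chain and the Fitted Margins}
\label{sec:chain}

\subsection{Basics}

From now on $U$ is given by \eqref{eq:U}, $B\sim\Pi$, and $V=\cov(B)$. Let $\phi$ be the standard normal density, and put
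\[
r(y)=\phi(y)/\Phi(y),\qquad g(y)=-r'(y)=r(y)\{y+r(y)\}.
\]
Then
\begin{equation}\label{eq:hess}
\nabla U(\beta)=Q(\beta-v)-\sum_{i=1}^nr(a_i^T\beta)a_i,\qquad
\nabla^2U(\beta)=Q+\sum_{i=1}^ng(a_i^T\beta)a_ia_i^T.
\end{equation}
The function $g$ is decreasing and takes values in $(0,1)$, so $0<\nabla^2U\le\Sigma$. Further properties of $r$ and $g$ are listed in Subsection~\ref{app:g}.

The following lemma reduces the study of $\rho_*$ to that of $V$. Apart from Theorem~\ref{thm:KLS}, its ingredients are classical. The identification of $\rho_*$ with an operator norm follows \cite{RT}, and the use of linear test functions goes back to \cite{LWK}. Bounds on maximal correlation in terms of a Poincar\'e constant appear, for Gaussian channels, in \cite{CCSW,KO}. A proof is given in Subsection~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
Let $\tau=\lambda_{\max}(\Sigma V)$. Then
\[
\frac1{1+C_0\tau}\le1-\rho_*\le\frac1\tau.
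\]
Moreover, for all $\beta\in\R^p$ and $m\ge1$,
\[
\|K^m(\beta,\cdot)-\Pi\|_{\mathrm{TV}}\le\bigg\{\frac{|\Sigma|^{1/2}}{(2\pi)^{p/2}\,\pi(\beta)}\bigg\}^{1/2}\rho_*^{\,m-1}.
\]
\end{lemma}

\subsection{Fitted margins control tails}

Write $\eta_i=a_i^TB$, so that $\mu_i=\E\eta_i$. To apply Proposition~\ref{prop:cov} we need an upper quantile of $\eta_i$. It turns out that the mean provides one, whatever the other observations and the prior may be.

\begin{lemma}\label{lem:tail}
For every $i$,
\[
\E(\eta_i-\mu_i)_+\le(\mu_i)_++3\qquad\text{and}\qquad\E(\eta_i)_-\le(\mu_i)_-+3.
\]
\end{lemma}

\begin{proof}
We may assume that $a_i\ne0$. Let $t=\min(\mu_i,0)$ and $W=(t-\eta_i)_+$. Since $\nabla^2U(B)\ge g(\eta_i)a_ia_i^T$, we have $a_i^T\{\nabla^2U(B)\}^{-1}a_i\le1/g(\eta_i)$. So \eqref{eq:BL} gives
\[
\var W\le\E\big[1\{\eta_i<t\}/g(\eta_i)\big]\le1/g(0)=\pi/2.
\]
The variable $\eta_i$ is log-concave, so $\PP(W=0)\ge\PP(\eta_i\ge\mu_i)\ge1/e$ by \eqref{eq:onedim}. Also, $\var W\ge\PP(W=0)(\E W)^2$. Therefore $\E W\le(e\pi/2)^{1/2}<3$.

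Now $(\mu_i-\eta_i)_+\le(\mu_i)_++W$ and $(\eta_i)_-\le(\mu_i)_-+W$. Take expectations, and use $\E(\eta_i-\mu_i)_+=\E(\mu_i-\eta_i)_+$.
\end{proof}

\section{Results for the Albert and Chib Chain Part I: Fixed $n$ and $p$}
\label{sec:fixed}

\subsection{Two-sided bounds on the spectral gap}

We first bound the gap from both sides using only the one-dimensional marginals of the $\eta_i$.

\begin{proposition}\label{prop:marg}
Let $I\subset\{1,\dots,n\}$, and suppose that $\PP(\eta_i>q_i)\le1/(4C_0)$ for each $i\in I$. Then
\[
\frac1{5C_0}\,\lambda_{\min}\Big\{\Sigma^{-1}\Big(Q+\sum_{i\in I}g(q_i)a_ia_i^T\Big)\Big\}
\le1-\rho_*\le
\lambda_{\min}\Big\{\Sigma^{-1}\Big(Q+\sum_{i=1}^n\E g(\eta_i)\,a_ia_i^T\Big)\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\lambda\in[0,1]$ be the eigenvalue on the left. We may assume that $\lambda>0$. Because $g$ is decreasing, \eqref{eq:hess} shows that Proposition~\ref{prop:cov} applies with $w_i=g(q_i)$. It gives $V\le(4/\lambda)\Sigma^{-1}$. By Lemma~\ref{lem:rate},
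\[
1-\rho_*\ge(1+4C_0/\lambda)^{-1}\ge\lambda/(5C_0).
\]
For the upper bound, Lemma~\ref{lem:rate} and the Cram\'er--Rao inequality \eqref{eq:CR} give
\[
(1-\rho_*)\Sigma\le V^{-1}\le\E\nabla^2U(B).\qedhere
\]
\end{proof}

We can now prove the main non-asymptotic result. Recall $\Sigma_T$ and $\kappa(T)$ from \eqref{eq:kappa}.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all $n,p,X,Y,Q$ and $v$ that yield a proper posterior, and all $T\ge2$,
\begin{equation}\label{eq:main}
c\,e^{-CT^2}\kappa(T)\;\le\;1-\rho_*\;\le\;\kappa(T)+C\,\frac{(\log T)^2}{T^2}.
\end{equation}
\end{theorem}

\begin{proof}
We begin with the lower bound. Let $I=\{i:\mu_i\le T\}$ and $q=T+4C_0(T+3)$, so that $q\le11C_0T$. For $i\in I$, Markov's inequality and Lemma~\ref{lem:tail} give
\[
\PP(\eta_i>q)\le\frac{\E(\eta_i-\mu_i)_+}{q-\mu_i}\le\frac{T+3}{4C_0(T+3)}=\frac1{4C_0}.
\]
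Since $g(q)<1$,
\[
Q+g(q)\sum_{i\in I}a_ia_i^T\ge g(q)\Sigma_T\ge g(q)\kappa(T)\Sigma.
\]
Proposition~\ref{prop:marg} and \eqref{eq:gbounds} now yield
\[
1-\rho_*\ge\frac{g(q)\kappa(T)}{5C_0}\ge\frac{\kappa(T)}{10\pi C_0}\exp(-121\,C_0^2T^2).
\]

For the upper bound, write $\Delta=1-\rho_*$. There is nothing to prove if $\Delta\le16(\log T)^2/T^2$, so assume the contrary. By Lemma~\ref{lem:rate}, $V\le\Sigma^{-1}/\Delta$. Since $a_ia_i^T\le\Sigma$, it follows that
\[
\var\,\eta_i\le a_i^T\Sigma^{-1}a_i/\Delta\le1/\Delta.
\]
If $\mu_i>T$, the tail bound in \eqref{eq:onedim} gives
\[
\PP(\eta_i<T/2)\le\exp\big(1-T\sqrt\Delta/2\big)\le e/T^2.
\]
For such $i$, therefore, $\E g(\eta_i)\le g(T/2)+e/T^2\le C/T^2$, by \eqref{eq:gbounds}. For the remaining $i$ we use $g\le1$. Thus
\[
\E\nabla^2U(B)\le\Sigma_T+(C/T^2)\Sigma,
\]
and Proposition~\ref{prop:marg} gives $\Delta\le\kappa(T)+C/T^2$.
\end{proof}

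\begin{remark}
If no fitted margin exceeds $T$, then $\kappa(T)=1$ and $1-\rho_*\ge ce^{-CT^2}$, with no further condition on the design or the prior. Negative margins are unrestricted, so badly fitted observations do no harm. The upper bound in \eqref{eq:main} does not use Theorem~\ref{thm:KLS}.
\end{remark}

The threshold $T$ can be eliminated. Recall that $\bar\lambda=\lambda_{\min}(\Sigma^{-1}\nabla^2U(\bar B))\in(0,1]$.

\begin{corollary}\label{cor:lambda}
Let $L=8+\log(1/\bar\lambda)$. Then
\[
c\,\bar\lambda^{\,C}\le1-\rho_*\le C\,\frac{(\log L)^2}{L}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:hess}, $g(T)\Sigma_T\le\nabla^2U(\bar B)\le\Sigma_T+g(T)\Sigma$. Hence
\begin{equation}\label{eq:compare}
g(T)\kappa(T)\le\bar\lambda\le\kappa(T)+g(T).
\end{equation}
By \eqref{eq:gbounds}, there is a $T\ge2$ with $T^2\le CL$ and $g(T)\le\bar\lambda/2$. For this $T$ we have $\kappa(T)\ge\bar\lambda/2$, and the lower bound follows from \eqref{eq:main}. For the upper bound, take $T^2=L/2$. Then $\kappa(T)\le2\pi e^{T^2}\bar\lambda=2\pi e^{8-L/2}$, and we apply \eqref{eq:main} again.
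\end{proof}

When the individual linear predictors are well determined by the data, $\bar\lambda$ gives the exact order of the gap, however small it is.

\begin{corollary}\label{cor:order}
Let $s_i^2=\var\,\eta_i$. If $s_i\{1+(\mu_i)_+\}\le1/2$ for every $i$, then
\[
c\,\bar\lambda\le1-\rho_*\le C\,\bar\lambda.
\]
\end{corollary}

\begin{proof}
Observations with $a_i=0$ play no role, so assume that all $s_i>0$. By Chebyshev's inequality, Proposition~\ref{prop:marg} applies with $I=\{1,\dots,n\}$ and $q_i=\mu_i+2\sqrt{C_0}\,s_i$. The hypothesis implies that $(q_i)_+^2-(\mu_i)_+^2\le2\sqrt{C_0}+C_0$. So $g(q_i)\ge c\,g(\mu_i)$ by \eqref{eq:gorder}, and the lower bound follows.

Next, \eqref{eq:gorder} and the monotonicity of $g$ give
\[
g(\eta_i)\le Cg(\mu_i)\exp\{(\mu_i)_+|\eta_i-\mu_i|\}\le Cg(\mu_i)\exp\{|\eta_i-\mu_i|/(2s_i)\}.
\]
By \eqref{eq:onedim}, the last exponential has expectation at most $C$. Hence $\E\nabla^2U(B)\le C\nabla^2U(\bar B)$, and the upper bound follows from Proposition~\ref{prop:marg}.
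\end{proof}

\subsection{Sharpness}

Neither side of \eqref{eq:main} can be improved substantially. The following is proved in Subsection~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For arbitrarily large $T$, there are data sets and priors with $\kappa(T)=1$ and $1-\rho_*\le CT^2e^{-T^2/2}$.
\item[(ii)] For every $T\ge2$, there is a data set and prior with $\kappa(T)\le e^{-T^2}$, $\bar\lambda\le Ce^{-T^2}$ and $1-\rho_*\ge c/T^2$.
\end{enumerate}
\end{proposition}

Part (ii) also shows that the upper bound in Corollary~\ref{cor:lambda} is optimal up to the factor $(\log L)^2$, and that Corollary~\ref{cor:order} fails without some hypothesis on the $s_i$.

\section{Results for the Albert and Chib Chain Part II: Asymptotics}
\label{sec:asymp}

\subsection{Arbitrary $n$ and $p$}

Let $\mathcal D_j$, $j\ge1$, be any sequence of designs, responses and priors with proper posteriors. The dimensions may depend on $j$ in any way. Write $\kappa_j$ and $\bar\lambda_j$ for the corresponding quantities.

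\begin{theorem}\label{thm:iff}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\limsup_{j\to\infty}\rho_*(\mathcal D_j)<1$;
\item[(b)] $\liminf_{j\to\infty}\kappa_j(T)>0$ for some $T<\infty$;
\item[(c)] $\liminf_{j\to\infty}\bar\lambda_j>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\kappa_j$ is non-decreasing, we may take $T\ge2$ in (b). Then (b) implies (a) by the lower bound in \eqref{eq:main}. Conversely, suppose that $\liminf_j\{1-\rho_*(\mathcal D_j)\}=2d>0$. Choose $T\ge2$ with $C(\log T)^2/T^2\le d$. The upper bound in \eqref{eq:main} gives $\liminf_j\kappa_j(T)\ge d$. The equivalence of (b) and (c) follows from \eqref{eq:compare}, because $g(T)>0$ and $g(T)\to0$ as $T\to\infty$.
\end{proof}

If $Q$ is positive definite, then for every $T$,
\[
\kappa(T)\ge\lambda_{\min}(\Sigma^{-1}Q)=\{1+\lambda_{\max}(XQ^{-1}X^T)\}^{-1}.
\]
So the shrinkage conditions of \cite{QH19,AZ} are special cases of (b). Likewise, a bound $\nabla^2U\ge\epsilon\Sigma$ on all of $\R^p$, with $\epsilon$ fixed, is a special case of (c). The next example satisfies neither.

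Consider paired comparisons among players $0,1,\dots,p$ with strengths $\beta_0=0,\beta_1,\dots,\beta_p$. Player $k$ beats player $l$ with probability $\Phi(\beta_k-\beta_l)$, and the prior is flat. Record each game as an arc from the winner to the loser.

\begin{corollary}\label{cor:graph}
There is a universal $\rho<1$ such that $\rho_*\le\rho$ whenever the graph of results is strongly connected and vertex-transitive.
\end{corollary}

\begin{proof}
By strong connectivity, for each $\beta\ne0$ some game was won by a strictly weaker player. The posterior is therefore proper, by \eqref{eq:coercive}. The posterior distribution of the centered vector of strengths is invariant under automorphisms of the graph. By transitivity, its mean is a constant vector. So every $\mu_i$ is $0$ and $\kappa(2)=1$. Apply Theorem~\ref{thm:main}.
\end{proof}

The simplest case is a directed cycle with $n=p+1\ge3$ games, the smallest number compatible with propriety. Here $\pi$ is proportional to $\prod_i\Phi(\eta_i)$ on the hyperplane $\sum_i\eta_i=0$, and every leverage $X_i^T\Sigma^{-1}X_i$ equals $1-1/n$. The posterior is not strongly log-concave, since the curvature in the direction $(1,-1,0,\dots,0)$ vanishes as $\eta_1,\eta_2\to\infty$. Nevertheless, the sequence of cycles is stable.

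\subsection{Well-spread designs}

We now give a criterion that does not involve the posterior. Define the \emph{overlap} of the data by
\[
\gamma=\min_{w\ne0}\frac{w^TQw+\sum_{i=1}^n(a_i^Tw)_-^2}{w^T\Sigma w}\in[0,1].
\]
Under a flat prior, $\gamma=0$ exactly when some $w\ne0$ separates the successes from the failures, in the sense that $a_i^Tw\ge0$ for all $i$. We make the following assumptions, with $\theta\in(0,1]$ and $R<\infty$ fixed along the sequence:
\begin{enumerate}
\item[($D1$)] $\sum_{i=1}^n|X_i^Tw|\ge\theta\sqrt n\,\|Xw\|$ for all $w\in\R^p$;
\item[($D2$)] $v^TQv\le Rn$.
\end{enumerate}
Assumption (D2) is automatic when $v=0$. Assumption (D1) holds in both regimes of \cite{QH19}, as shown below. By Kashin's theorem on random subspaces \cite{Kas,Sza}, it also holds with probability tending to~1 for centered Gaussian designs whenever $n\to\infty$ and $\limsup p/n<1$. Nothing is assumed about how the responses arise.

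\begin{theorem}\label{thm:spread}
Under (D1) and (D2), the following are equivalent:
\begin{enumerate}
\item[(a)] the sequence is stable;
\item[(b)] $\limsup n^{-1}\sum_{i=1}^n\mu_i^2<\infty$;
\item[(c)] $\liminf\gamma>0$.
\end{enumerate}
Moreover, any data set and prior that satisfy (D1), (D2) and $\gamma>0$ have
\begin{equation}\label{eq:explicit}
1-\rho_*\ge c\,\theta^2\exp\Big\{-\frac{C(1+R)}{\gamma\theta^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $R_1=4(R+2)$. We first show that
\begin{equation}\label{eq:energy}
\bar B^TQ\bar B+\sum_{i=1}^n(\mu_i)_-^2\le R_1n
\qquad\text{and}\qquad
(\bar B-v)^TQ(\bar B-v)\le R_1n.
\end{equation}
Change coordinates so that $\Sigma=I_p$, and let $S$ be the row space of $X$. Then $Q=I_p-X^TX$ leaves $S$ invariant and is the identity on $S^\perp$. Hence
\[
U(\beta)=U_1(\beta_S)+\tfrac12\|\beta_{S^\perp}-v_{S^\perp}\|^2
\]
for a convex function $U_1$ on $S$, and $\bar B_{S^\perp}=v_{S^\perp}$. By Jensen's inequality and \eqref{eq:meanU}, applied to $U_1$,
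\[
U(\bar B)=U_1(\bar B_S)\le U_1(0)+\dim S\le U(0)+n\le(R/2+2)n.
\]
This gives the second inequality in \eqref{eq:energy}. Together with \eqref{eq:coercive}, it gives the first.

\emph{(c) implies (b).} By the definition of $\gamma$ and \eqref{eq:energy},
\[
\sum_i\mu_i^2\le\bar B^T\Sigma\bar B\le R_1n/\gamma.
\]

\emph{(b) implies (a).} Suppose that $\sum_i\mu_i^2\le Ln$, and set $T=\max(2,2\sqrt L/\theta)$. At most $\theta^2n/4$ indices have $\mu_i>T$. By Cauchy--Schwarz, they contribute at most $\theta\sqrt n\|Xw\|/2$ to the sum in (D1). Hence
\begin{equation}\label{eq:spread}
\sum_{i:\,\mu_i\le T}|X_i^Tw|\ge\tfrac12\theta\sqrt n\,\|Xw\|\qquad\text{for all }w.
\end{equation}
A second application of Cauchy--Schwarz gives $\sum_{i:\mu_i\le T}(X_i^Tw)^2\ge\theta^2\|Xw\|^2/4$. So $\kappa(T)\ge\theta^2/4$, and Theorem~\ref{thm:main} yields (a). Taking $L=R_1/\gamma$ yields \eqref{eq:explicit}.

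\emph{(a) implies (b).} By Theorem~\ref{thm:iff}, there are $T>0$ and $d>0$ such that eventually $\Sigma_T\ge d\,\Sigma$. Then \eqref{eq:energy} gives
\[
d\sum_i\mu_i^2\le d\,\bar B^T\Sigma\bar B\le\bar B^TQ\bar B+\sum_{i:\,\mu_i\le T}\mu_i^2\le(R_1+T^2)n.
\]

\emph{(b) implies (c).} Let $T$ be as in \eqref{eq:spread}, and put $r_i=\E r(\eta_i)$. Since $\E\nabla U(B)=0$, \eqref{eq:hess} gives the balance equation
\[
\sum_ir_ia_i=Q(\bar B-v).
\]
The function $r$ is convex and decreasing, so $r_i\ge r(\mu_i)\ge r(T)$ whenever $\mu_i\le T$. Also $r(y)\le1+y_-$, so $r_i\le4+(\mu_i)_-$ by Lemma~\ref{lem:tail}. By \eqref{eq:energy}, $(\sum_ir_i^2)^{1/2}\le(4+\sqrt{R_1})\sqrt n$.

Let $w$ attain the minimum defining $\gamma$, with $w^T\Sigma w=1$. Then $w^TQw\le\gamma$, $\sum_i(a_i^Tw)_-^2\le\gamma$ and $\|Xw\|^2\ge1-\gamma$. By \eqref{eq:spread}, the balance equation, and Cauchy--Schwarz,
\begin{align*}
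\tfrac12r(T)\,\theta\sqrt{n(1-\gamma)}
&\le\sum_ir_i|a_i^Tw|\\
&=w^TQ(\bar B-v)+2\sum_ir_i(a_i^Tw)_-\ \le\ \big(8+3\sqrt{R_1}\big)\sqrt{n\gamma}.
\end{align*}
Thus $\gamma$ is bounded below by a positive number that depends only on $\theta$, $R$ and $L$.
\end{proof}

Assumption (D1) cannot be dropped. The directed cycles are stable, but the vector with margins $(n-1,-1,\dots,-1)$ shows that they have $\gamma\le1/n$.

\subsection{Large $n$, small $p$}

Fix $p$, $Q$ and $v$. The first two assumptions of \cite{QH19} are as follows:
\begin{enumerate}
\item[($A1$)] the pairs $(X_i,Y_i)$ are iid, and $\PP(Y_1=1\mid X_1)=G(X_1)$ with $0<G<1$;
\item[($A2$)] $\E X_1X_1^T$ is finite and positive definite.
\end{enumerate}
Their third assumption asks that the covariates be non-degenerate in each pair of opposite open orthants. It is not needed.

\begin{corollary}\label{cor:n}
Under (A1) and (A2), there is a constant $\rho<1$ such that, almost surely, for all large $n$ the posterior is proper and $\rho_*\le\rho$.
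\end{corollary}

\begin{proof}
By the strong law, $n^{-1}X^TX$ and $n^{-1}\Sigma$ converge to $\E X_1X_1^T$. Consider the functions $n^{-1}\sum_i|X_i^Tw|$ and $n^{-1}\sum_i(a_i^Tw)_-^2$ on the unit sphere. Almost surely, their Lipschitz constants are bounded in $n$, so they converge uniformly to their expectations. The limits are continuous. They are also positive, by (A2) and the inequality
\[
\E(a_1^Tw)_-^2\ge\E\big[\min\{G(X_1),1-G(X_1)\}(X_1^Tw)^2\big].
\]
Hence there are non-random $\theta,\gamma_0>0$ such that, almost surely for large $n$, (D1) holds, $\gamma\ge\gamma_0$, and (D2) holds with $R=1$. Propriety follows from \eqref{eq:coercive}, and the bound on $\rho_*$ from \eqref{eq:explicit}.
\end{proof}

\subsection{Large $p$, small $n$}

Now fix $n$, and let $X$, $Q$ and $v$ depend on $p$, with $Q$ positive definite. The shrinkage condition (B2) of \cite{QH19} asks for a bound on
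\[
\lambda_{\max}(XQ^{-1}X^T)=\sup\big\{\|Xw\|^2:\ w^TQw\le1\big\}.
\]
That paper raises the possibility that (B2) is necessary, and proves that it is when $n=1$ and $v=0$. The exact condition has one more term.

\begin{corollary}\label{cor:p}
Suppose that $n$ is fixed and $v^TQv$ is bounded. The sequence is stable if and only if
\[
\Lambda=\sup\Big\{\|Xw\|^2:\ w^TQw+\sum_{i=1}^n(a_i^Tw)_-^2\le1\Big\}
\]
is bounded as $p\to\infty$.
\end{corollary}

\begin{proof}
Assumption (D1) holds with $\theta=n^{-1/2}$, and (D2) holds by hypothesis. Since $\Lambda\le1/\gamma\le1+\Lambda$, the result follows from Theorem~\ref{thm:spread}.
\end{proof}

For $n=1$ the two conditions coincide, because $w$ may be replaced by $-w$. For $n=2$ they already differ. If $X_1=X_2$ and $Y_1\ne Y_2$, then $\Lambda\le2$ however diffuse the prior is. For unbounded prior means, Theorem~\ref{thm:iff} still gives a necessary and sufficient condition.

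\appendix
\bigskip
\noindent{\LARGE\bf Appendix}

\section{Useful Results}

\subsection{Truncated normal distributions}
\label{app:g}

The variance of $Z_i$ in the first step of the algorithm is $1-g(a_i^T\beta)$. The function $g$ is decreasing, with values in $(0,1)$ and $g(0)=2/\pi$ \cite{Hor}. Since $r'=-g$ and $r(0)<1$, the function $r$ is convex and decreasing, and $r(y)\le1+y_-$.

For $y\ge0$ we have $\phi(y)\le r(y)\le2\phi(y)$. It follows that
\begin{equation}\label{eq:gorder}
c\,(1+y_+)e^{-y_+^2/2}\le g(y)\le C(1+y_+)e^{-y_+^2/2},\qquad y\in\R,
\end{equation}
and, using $g\ge r^2$ on $[0,\infty)$, that
\begin{equation}\label{eq:gbounds}
\frac{e^{-y^2}}{2\pi}\le g(y)\le Ce^{-y^2/4},\qquad y\ge0.
\end{equation}
Finally, $-\log\Phi(y)\ge y_-^2/2$ and $(\beta-v)^TQ(\beta-v)\ge\beta^TQ\beta/2-v^TQv$. Hence
\begin{equation}\label{eq:coercive}
U(\beta)\ge\tfrac14\Big\{\beta^TQ\beta+\sum_i(a_i^T\beta)_-^2\Big\}-\tfrac12v^TQv.
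\end{equation}
In particular, the posterior is proper if the expression in braces is positive for all $\beta\ne0$.

\subsection{Log-concave distributions}

Linear images of log-concave vectors are log-concave. If $\eta$ is a real log-concave variable with variance $s^2>0$, then
\begin{equation}\label{eq:onedim}
\PP(\eta\ge\E\eta)\ge1/e
\qquad\text{and}\qquad
\PP(|\eta-\E\eta|>ts)\le e^{1-t},\quad t>0;
\end{equation}
see \cite[Lemmas 5.4 and 5.7]{LV}.

An integrable log-concave density has exponentially decaying tails, and $\nabla U$ grows at most linearly. Integration by parts is therefore valid, and it gives
\[
\E\nabla U(B)=0,\qquad \E[\nabla U(B)B^T]=I_p,\qquad \E[\nabla U(B)\nabla U(B)^T]=\E\nabla^2U(B).
\]
The joint covariance matrix of $B$ and $\nabla U(B)$ is non-negative definite, so
\begin{equation}\label{eq:CR}
V^{-1}\le\E\nabla^2U(B).
\end{equation}
By convexity, $U(B)-U(\beta)\le\nabla U(B)^T(B-\beta)$ for each fixed $\beta$. Taking expectations,
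\begin{equation}\label{eq:meanU}
\E U(B)\le U(\beta)+p.
\end{equation}

\section{Proofs}

\subsection{Lemma~\ref{lem:rate}}
\label{app:rate}

\begin{proof}
Let $(B,Z)$ have the joint posterior distribution, whose two conditionals are the steps of the algorithm. Let $L_0^2$ be the space of mean-zero functions in $L^2(\Pi)$, with norm $\|\cdot\|_2$. For $f\in L_0^2$, put $u(Z)=\E\{f(B)\mid Z\}$. Then
\[
Kf(B)=\E\{u(Z)\mid B\}\qquad\text{and}\qquad\langle f,Kf\rangle=\E u(Z)^2.
\]
So $K$ is self-adjoint and non-negative on $L_0^2$. Let $\varrho$ be its norm.

\emph{Step 1: $\rho_*=\varrho$.} The transition density $k$ is a mixture of normal densities with covariance $\Sigma^{-1}$. By reversibility,
\[
\frac{k(\beta,\beta')}{\pi(\beta')}=\frac{k(\beta',\beta)}{\pi(\beta)}\le\frac{|\Sigma|^{1/2}}{(2\pi)^{p/2}\pi(\beta)}=:b(\beta).
\]
Thus the density of $K(\beta,\cdot)$ with respect to $\Pi$ has squared $L^2(\Pi)$ norm at most $b(\beta)$. Consequently,
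\[
\|K^m(\beta,\cdot)-\Pi\|_{\mathrm{TV}}\le b(\beta)^{1/2}\varrho^{\,m-1},
\]
and $\rho_*\le\varrho$.

Conversely, suppose that \eqref{eq:ge} holds with some $\rho>0$. Replacing $M$ by the smallest valid function, we may assume that it is measurable. Let $f\in L_0^2$ be bounded and vanish outside $\{M\le t\}$ for some $t<\infty$. Then $\langle f,K^mf\rangle=O(\rho^m)$, so the spectral measure of $f$ is supported on $[0,\rho]$. Such functions are dense in $L_0^2$. Hence $\varrho\le\rho$. This proves that $\rho_*=\varrho$, and also the total variation bound.

\emph{Step 2: the upper bound on the gap.} For $f(\beta)=w^T(\beta-\bar B)$,
\[
(1-\varrho)\,w^TVw\le\langle f,(I-K)f\rangle=\E\,\var(w^TB\mid Z)=w^T\Sigma^{-1}w.
\]
So $(1-\varrho)\tau\le1$.

\emph{Step 3: the lower bound on the gap.} Let $f\in L_0^2$ be bounded. The conditional law of $Z$ given $B=\beta$ is an exponential family with natural parameter $\beta$ and sufficient statistic $X^TZ$. Hence $Kf$ is smooth, and
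\[
w^T\nabla Kf(\beta)=\cov\{w^TX^TZ,\,u(Z)\mid B=\beta\}.
\]
Given $B$, the $Z_i$ are independent with variances at most~1. Therefore $\var(w^TX^TZ\mid B)\le w^T\Sigma w$. Cauchy--Schwarz, followed by maximization over $w$, gives
\[
\nabla Kf(\beta)^T\,\Sigma^{-1}\,\nabla Kf(\beta)\le\var\{u(Z)\mid B=\beta\}.
\]
Since $V\le\tau\Sigma^{-1}$, Theorem~\ref{thm:KLS} yields
\[
\|Kf\|_2^2\le C_0\tau\,\E\,\var\{u(Z)\mid B\}=C_0\tau\big(\langle f,Kf\rangle-\|Kf\|_2^2\big).
\]
Thus $(1+C_0\tau)\|Kf\|_2^2\le C_0\tau\|f\|_2\|Kf\|_2$. Bounded functions are dense in $L_0^2$, so $\varrho\le C_0\tau/(1+C_0\tau)$.
\end{proof}

\subsection{Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
(i) We use the unanimous intercept-only model of \cite{JSPD,AZ}. Take $p=1$, $X_i=Y_i=1$ for all $i$, $Q=1$ and $v=0$. The posterior density is $(n+1)\phi\,\Phi^n$, which is the density of the maximum of $n+1$ independent standard normals. Its mean is at most $T=\{2\log(n+1)\}^{1/2}$, so $\kappa(T)=1$.

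After centering, $TB$ converges in law to a Gumbel variable as $n\to\infty$. Fatou's lemma, applied to the difference of two independent copies, gives $V\ge c/T^2$ for large $n$. Since $\Sigma=n+1=e^{T^2/2}$, Lemma~\ref{lem:rate} gives $1-\rho_*\le CT^2e^{-T^2/2}$.

(ii) Take $n=p=2$, $Y_1=Y_2=1$, $X_1=(1,1)^T$ and $X_2=(-1,1)^T$. Let $v=(0,2T)^T$ and $Q=\mathrm{diag}(\epsilon,1)$, with $\epsilon=e^{-T^2}$. Then $\Sigma=\mathrm{diag}(2+\epsilon,3)$.

By symmetry, $\E B_1=0$. Given $B_1$, the law of $B_2$ is $\mathrm N(2T,1)$ reweighted by an increasing function, so $\E B_2\ge2T$. Both fitted margins are therefore at least $2T$. Testing the first coordinate direction gives
\[
\kappa(T)\le\epsilon\qquad\text{and}\qquad\bar\lambda\le\epsilon+g(2T)\le Ce^{-T^2}.
\]

By \eqref{eq:meanU}, $\E U(B)\le U(v)+2\le2\log2+2<4$. On the other hand,
\[
2U(\beta)\ge(\beta_2-2T)^2+(|\beta_1|-\beta_2)_+^2.
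\]
Since $|B_1|\le2T+|B_2-2T|+(|B_1|-B_2)_+$, it follows that $\mathrm{tr}\,V\le CT^2$. Hence $\tau\le CT^2$, and Lemma~\ref{lem:rate} gives $1-\rho_*\ge c/T^2$.
\end{proof}

\end{document}
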